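# The SNR of LMMSE Detectors on Receive-Correlated Rayleigh Channels Is a Generalized Gamma Convolution: BER and Outage Bounds at Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Signal-to-Noise Ratio (SNR) of the Linear Minimum Mean-Square Error (LMMSE) receiver is commonly approximated by Gamma-type laws fitted to large-system moments. We give this practice a non-asymptotic basis for independent Rayleigh users that share one receive correlation matrix. The dimensions, correlation matrix, powers and noise level are arbitrary.

We first prove that the SNR is exactly a generalized Gamma convolution. We then prove that the distribution function of its Thorin measure, whose total mass is the number of receive antennas, is within 3/2 of the large-system eigenvalue counting function. In stochastic order, the resulting large-system law is therefore correct to within one and a half antennas. This gives explicit two-sided bounds on the outage probability at every threshold.

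Finally, laws fitted to the exact cumulants give alternating, convergent bounds on the Bit Error Rate (BER), computed as usual with Gaussian residual interference. The generalized Gamma fit always underestimates deep outage by an unbounded factor.

**Index Terms:** Random matrices, correlated channels, LMMSE receiver, outage probability, BER, generalized Gamma convolution, total positivity, deterministic equivalents.

## I. Introduction

On a slowly fading multi-antenna link, the error rate and outage probability of a linear receiver are governed by the law of its output SNR. For the LMMSE receiver, exact formulas exist for several channel models [1]–[3]. They are alternating sums or integrals of oscillating kernels, and say little about the shape of the law. Random matrix theory gives simpler formulas when the dimensions are large, together with a central limit theorem [4], [5]. The Gaussian limit, however, describes the lower tail poorly.

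Li, Paul, Narasimhan and Cioffi [6] proposed fitting a Gamma or generalized Gamma law instead. Kammoun, Kharouf, Hachem and Najim [7] carried this out for receive-correlated channels by computing three asymptotic moments. Their simulations show good agreement with only four antennas, except at small thresholds. Two questions remain. Why should Gamma-type laws be appropriate? And what can a large-system formula guarantee about the tail of a finite system?

The closest work on the second question is that of Moustakas and Kazakopoulos [8]. They derive tail approximations, including a constant-order correction, for a more general channel. Their analysis is asymptotic, and it uses a Gaussian approximation of a log-determinant that they motivate without a formal proof.

We address both questions for the model of [7], at every finite dimension.

* The SNR belongs to Thorin's class, the weak closure of the sums of independent Gamma variables (Theorem 1).
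* The fixed-point equations of [7] define a second law in this class, whose first three cumulants are the asymptotic moments of [7]. In stochastic order, each law exceeds the other by at most a Gamma variable of shape 1/2 or 3/2 (Theorem 2).
* Matching exact cumulants gives one-sided bounds on the BER. In particular, the two-moment Gamma fit is always pessimistic (Theorem 3).

The proofs concern the expected *ratio* of two characteristic polynomials. For the expected *inverse* characteristic polynomial, a Thorin-type representation follows from Mergny's positivity theorem for the high-temperature convolution [9], [10]. We do not use that theorem. We treat the ratio by total positivity [11], and compare it with the large-system formula through a contour identity based on the Schwarz–Pick lemma.

*Paper organization.* Section II gives the model and Section III the approximations. Section IV states the results, and Section V gives an example and discusses their scope. The proofs are in the appendices.

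## II. System Model and SNR Expression

A receiver with $N\ge1$ antennas detects user $0$ among $K\ge1$ interferers. The channel vector of user $k$ is $\mathbf h_k=\sqrt{p_k/K}\,\boldsymbol\Psi^{1/2}\mathbf w_k$, where $p_k>0$ and the $\mathbf w_k$ are independent standard complex Gaussian vectors. The noise variance is $\rho>0$. We take $\boldsymbol\Psi$ positive definite, with eigenvalues $d_1\ge\dots\ge d_N$. A singular $\boldsymbol\Psi$ is handled by restricting to its range. No other assumption is made.

The output SNR is $\beta=\mathbf h_0^*\big(\rho\mathbf I+\sum_{k\ge1}\mathbf h_k\mathbf h_k^*\big)^{-1}\mathbf h_0$. Put
$$
s_i=\frac{K\rho}{p_0d_i},\qquad a_k=\frac{p_k}{p_0},\qquad b=\frac1{s_1}=\frac{p_0\|\boldsymbol\Psi\|}{K\rho}.
$$
Diagonalizing $\boldsymbol\Psi$ gives
$$
\beta=\mathbf z_0^*\mathbf A^{-1}\mathbf z_0,\qquad 
\mathbf A=\operatorname{diag}(s_1,\dots,s_N)+\sum_{k=1}^Ka_k\mathbf z_k\mathbf z_k^*, \tag{1}
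$$
with independent standard complex Gaussian vectors $\mathbf z_k$. Integrating over $\mathbf z_0$ gives the moment generating function (MGF)
$$
M(z)=\mathbb E e^{z\beta}=\mathbb E\,\frac{\det\mathbf A}{\det(\mathbf A-z)},\qquad \operatorname{Re}z<s_1 .
$$
The last expression extends $M$ holomorphically to $\mathbb C\setminus[s_1,\infty)$.

Throughout, $E_1,E_2,\dots$ are independent unit exponential variables, and $\Gamma_\alpha$ is a Gamma variable of shape $\alpha$ and scale $1$. The open upper and lower half-planes are $\mathbb C^\pm$, and $\le_{\rm st}$ is the usual stochastic order.

## III. Bit Error Rate and Outage Probability Approximations

### A. A reminder on generalized Gamma convolutions

Let $W$ be a finite positive measure on $(0,\infty)$ whose support is bounded away from $0$. Write $W(t)=W((0,t])$. A variable $X$ is a *generalized Gamma convolution* (GGC) with *Thorin measure* $W$ if
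$$
\mathbb Ee^{-sX}=\exp\Big(-\int\log(1+s/t)\,W(dt)\Big),\qquad s\ge0 .
$$
Such a law is infinitely divisible and unimodal [12]. Its cumulants are $\kappa_n=(n-1)!\int t^{-n}\,W(dt)$. A unit atom at $t$ contributes the SNR of one interference-free Rayleigh antenna of mean $1/t$. Thorin mass is thus measured in antennas.

### B. BER approximation

As in [7], we consider QPSK and treat the residual interference as Gaussian. With $Q$ the Gaussian tail function,
$$
\mathrm{BER}(X)=\mathbb E\,Q(\sqrt X)=\frac1\pi\int_0^{\pi/2}\mathbb E\exp\Big(-\frac X{2\sin^2\phi}\Big)\,d\phi . \tag{2}
$$
The generalized Gamma fit of [6], [7] to cumulants $\kappa_1,\kappa_2,\kappa_3$ has parameters $\alpha=\kappa_1^2/\kappa_2$, $\theta=\kappa_2/\kappa_1$ and $\xi=\kappa_1\kappa_3/\kappa_2^2-1$. For $\xi>1$, its MGF is
$$
M_G(z)=\exp\Big(\frac\alpha{\xi-1}\big[1-(1-\theta\xi z)^{1-1/\xi}\big]\Big). \tag{3}
$$

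### C. Outage probability approximation

We use the whole large-system spectrum of $\mathbf A$, which is described by the following classical result.

**Proposition 1** ([13], [14]). *For $z\in\mathbb C^+$, the system*
$$
x=\sum_{i=1}^N\frac1{s_i-z+\tau},\qquad \tau=\sum_{k=1}^K\frac{a_k}{1+a_kx} \tag{4}
$$
*has a unique solution $(\tau_*,x_*)$ with $x_*\in\mathbb C^+$. Moreover, $x_*(z)=\int(t-z)^{-1}\,\bar U(dt)$ for a positive measure $\bar U$ of mass $N$ with compact support in $[s_1,\infty)$.*

Let $\bar\beta$ be the GGC with Thorin measure $\bar U$, and put $\bar b=1/\min\operatorname{supp}\bar U\le b$. The MGF of $\bar\beta$ is $\bar M(z)=e^{V(0)-V(z)}$, where $V(z)=\int\log(t-z)\,\bar U(dt)$. With principal logarithms, we have $V(z)=f(\tau_*,x_*)$, where
$$
f(\tau,x)=\sum_i\log(s_i-z+\tau)+\sum_k\log(1+a_kx)-\tau x. \tag{5}
$$
Indeed, both functions have $z$-derivative $-x_*$, and both equal $N\log(-z)+o(1)$ as $z\to i\infty$. The function $\bar M$ is the leading-order MGF used in [8].

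At $z=0$, put $u_n=\sum_i(s_i+\tau_*)^{-n}$ and $v_n=\sum_ka_k^n(1+a_kx_*)^{-n}$. Differentiating (4) gives the first three cumulants of $\bar\beta$:
$$
u_1,\qquad \frac{u_2}{1-u_2v_2},\qquad \frac{2(u_3-u_2^3v_3)}{(1-u_2v_2)^3}.
$$
These are the asymptotic moments $p_0\delta_K/\rho$, $p_0^2\Omega_K^2/K$ and $p_0^3\nu_K/K^2$ of [7].

## IV. Non-Asymptotic Results

### A. Structure of the SNR

**Theorem 1.** *In the model of Section II:*

1. *The SNR $\beta$ is a GGC. Its Thorin measure $U$ has mass $N$ and unbounded support contained in $[s_1,\infty)$.*
2. *There are constants $b_1,\dots,b_{N-1}\in[0,b]$ and a variable $Y\in[0,b]$, independent of the $E_j$, such that $\beta$ has the law of $\sum_{j<N}b_jE_j+YE_N$.*

In law, the receiver is thus an interference-free combiner with $N$ independent Rayleigh branches, only one of which has a random mean power.

### B. Accuracy of the large-system law

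**Theorem 2.** *In the model of Section II, for every $t>0$,*
$$
-\tfrac32\le U(t)-\bar U(t)\le\tfrac12 . \tag{6}
$$
*Consequently, with independent summands,*
$$
\beta\le_{\rm st}\bar\beta+b\,\Gamma_{1/2},\qquad \bar\beta\le_{\rm st}\beta+\bar b\,\Gamma_{3/2}. \tag{7}
$$
*For every threshold $y>0$ and every $s\ge0$,*
$$
\Big(1+\frac{(N+2)b}{y}\Big)^{-1/2}\le\frac{\mathbb P(\beta\le y)}{\mathbb P(\bar\beta\le y)}\le\Big(1+\frac{(N+2)\bar b}{y}\Big)^{3/2}, \tag{8}
$$
$$
(1+bs)^{-1/2}\le \frac{M(-s)}{\bar M(-s)}\le(1+\bar bs)^{3/2}. \tag{9}
$$

**Remark 1.** In the regime of [7], with $p_0$ and $\rho$ fixed, $(N+2)b$ is bounded. At a fixed threshold, (8) then determines the outage probability up to a factor independent of the dimension, even when that probability is exponentially small. Inserting (9) in (2) gives BER bounds that require only the system (4).

### C. Bounds from finitely many moments

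Let $\nu$ be the image of $t^{-1}U(dt)$ under $t\mapsto1/t$. By Theorem 1, $\nu$ has infinite support in $[0,b]$. Its $n$th moment is $\kappa_{n+1}/n!$, where the $\kappa_n$ are now the exact cumulants of $\beta$.

Let $\nu_m$ be the quadrature rule for $\nu$ that is exact up to degree $m-1$. For even $m$ we take the Gauss rule, and for odd $m$ the Gauss–Radau rule with a node at $0$. Define $\beta^{(m)}$ as a sum of independent terms: a node $u>0$ of weight $w$ contributes $u\Gamma_{w/u}$, and the node $0$ contributes its weight. This way of approximating a GGC is known; see [15].

The law of $\beta^{(m)}$ depends only on $\kappa_1,\dots,\kappa_m$. For example, $\beta^{(1)}=\kappa_1$, $\beta^{(2)}$ is the Gamma fit, and
$$
\beta^{(3)}=\kappa_1-\frac{2\kappa_2^2}{\kappa_3}+\frac{\kappa_3}{2\kappa_2}\,\Gamma_{4\kappa_2^3/\kappa_3^2}.
$$

**Theorem 3.** *In the model of Section II, write $B_m=\mathrm{BER}(\beta^{(m)})$.*

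1. *We have $B_1\le B_3\le\dots\le\mathrm{BER}(\beta)\le\dots\le B_4\le B_2$, and $B_m\to\mathrm{BER}(\beta)$.*
2. *The generalized Gamma fit $G$ to either the exact or the asymptotic cumulants has $\xi>1$. With the exact cumulants, $B_3\le\mathrm{BER}(G)\le B_2$.*
3. *For either fit, $\mathbb P(G\le y)/\mathbb P(\beta\le y)$ tends to $0$ faster than any power of $y$ as $y\to0$.*

## V. An Example and the Scope of the Results

Take $N=K=1$ and $a_1=1$. Then $M(z)=1+z\int_0^\infty e^{-u}(s_1+u-z)^{-1}du$. Its boundary argument gives, for $v>0$,
$$
\pi\cot\big(\pi U(s_1+v)\big)=\frac{e^v}{s_1+v}-\operatorname{Ei}(v).
$$
The right side has a negative derivative, in agreement with Theorem 1. Here $\bar U$ is the Marchenko–Pastur law shifted by $s_1$. As $s_1\to0$, one finds $U(1)\approx0.42$ and $\bar U(1)\approx0.61$.

The proofs use only the form (1), so they also cover colored noise and non-fading interferers. Theorem 1 does not extend to arbitrary transmit correlation. If $K=1$ and $\mathbf h_1=\mathbf h_0$, then $\beta$ is bounded and non-constant, hence not infinitely divisible.

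The constants in (6) are universal, but we do not claim that they are optimal. The factors in (8) grow with $b/y$ and $\bar b/y$, so they can be loose at high input SNR.

## Appendix A. Proof of Theorem 1

### A. Notations

For $e\in\{0,1\}$, put
$$
M_e(z)=\mathbb E\,\frac{(\det\mathbf A)^e}{\det(\mathbf A-z)},\qquad C_e=\mathbb E(\det\mathbf A)^e,
$$
so that $M_1=M$. By dominated convergence, as $z\to i\infty$,
$$
M_e(z)\sim C_e(-z)^{-N},\qquad M'(z)/M(z)\sim-N/z. \tag{10}
$$
Let $\omega_k(u)=a_k^{-1}e^{-u/a_k}1_{u>0}$ and $\omega=\omega_1*\dots*\omega_K$. Until the limiting argument in Subsection D, we assume $s_1<\dots<s_N$.

A real measure or function $r$ has *at most $n$ sign changes* if $\mathbb R$ can be partitioned into at most $n+1$ intervals on each of which $r\ge0$ or $r\le0$. In that case $pr\ge0$ for some nonzero real polynomial $p$ of degree at most $n$. The *Cauchy transform* of $r$ is $\int(\lambda-z)^{-1}r(d\lambda)$.

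### B. Mathematical tools

The first lemma collects standard sign-change arguments.

**Lemma 1.** *Let $r\neq0$ be a real, locally finite measure supported on a right half-line. In (b) and (c), assume that $|r|$ has moments of all orders.*

*(a) For real $c$, convolution with $e^{-cu}1_{u>0}$ does not increase the number of sign changes of $r$.*

*(b) If $r$ has a density and is orthogonal to all polynomials of degree at most $n$, it has more than $n$ sign changes.*

*(c) Let $n\ge1$. If $r$ has at most $n$ sign changes and is orthogonal to all polynomials of degree at most $n-2$, its Cauchy transform has no zero in $\mathbb C^+$.*

*Proof.* (a) The convolution has the sign of $\int_{-\infty}^\lambda e^{cu}\,r(du)$. This function starts from zero and is monotone on each interval of the partition. It has no sign change on the first interval and gains at most one on each later interval.

(b) Otherwise $pr\ge0$ and $\int p\,dr=0$, which forces $r=0$.

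(c) Suppose that the transform vanishes at $z$, hence also at $\bar z$. Partial fractions give
$$
\int \frac{p(\lambda)}{|\lambda-z|^2}\,r(d\lambda)=0\qquad\text{whenever }\deg p\le n .
$$
Choosing $p$ with $pr\ge0$ shows that $r$ is carried by at most $n$ points. Choosing interpolation polynomials then gives $r=0$. ∎

The next representation is of a standard type for biorthogonal ensembles; compare [3], [16].

**Lemma 2.** *There are real linear combinations $q_0,q_1$ of the functions $\omega(\cdot-s_i)$ such that*
$$
M_e(z)=\int\frac{\lambda^eq_e(\lambda)}{\lambda-z}\,d\lambda,\qquad 
\int\lambda^{j+e}q_e(\lambda)\,d\lambda=0\quad(0\le j\le N-2).
$$

*Proof.* Let $\Delta$ be the Vandermonde determinant. Adding $a_k\mathbf z_k\mathbf z_k^*$ to a Hermitian matrix with simple ordered spectrum $\lambda$ produces a spectrum $\lambda'$ with density
$$
\frac{\Delta(\lambda')}{\Delta(\lambda)}\det[\omega_k(\lambda_j'-\lambda_i)];
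$$
see [17, Sec. 2.2]. By the Cauchy–Binet formula, the ordered eigenvalues of $\mathbf A$ therefore have density $\Delta(\lambda)\Delta(s)^{-1}\det[\omega(\lambda_j-s_i)]$. This expression is symmetric, so we may integrate over $\mathbb R^N$ and divide by $N!$.

We have
$$
\prod_j\frac{\lambda_j^e}{\lambda_j-z}=\sum_j\frac{\lambda_j^e}{\lambda_j-z}\prod_{l\ne j}\frac{\lambda_l^e}{\lambda_l-\lambda_j}.
$$
In the $j$th term, $\Delta(\lambda)/\prod_{l\ne j}(\lambda_l-\lambda_j)$ is a polynomial that does not involve $\lambda_j$. Expand $\det[\omega(\lambda_j-s_i)]$ along its $j$th column and integrate out the other variables. This gives the representation. The moments vanish because $M_e(z)=O(|z|^{-N})$ as $z\to i\infty$. ∎

### C. Log-concavity between sign changes

**Lemma 3.** *There are points $s_1=t_0<t_1<\dots<t_{N-1}<t_N=\infty$ such that $q_1$ alternates in sign on the intervals $(t_{j-1},t_j)$, and $|q_1|$ is log-concave on each of them.*

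*Proof.* Write $q_1=\omega*\sum_ic_i\delta_{s_i}$, and put $q^\circ=\omega_1*\sum_ic_i\delta_{s_i}$. By Lemmas 1(a), 1(b) and 2, both functions have exactly $N-1$ sign changes.

On $(s_i,s_{i+1})$, with $s_{N+1}=\infty$, the function $q^\circ$ is a constant multiple of $e^{-\lambda/a_1}$. These $N$ constants must therefore be nonzero and alternate in sign. This proves the lemma for $K=1$.

Let $K\ge2$ and $c\in\mathbb R$. The derivative of $e^{-c\lambda}q^\circ$ is a measure whose atoms at the $s_i$ alternate in sign. Between two consecutive atoms it has a constant sign, which adds no sign change. The interval $(s_N,\infty)$ adds at most one. This derivative thus has at most $N$ sign changes.

The continuous function $g_c=e^{-c\lambda}q_1$ is obtained from $e^{-c\lambda}q^\circ$ by convolutions with one-sided exponentials. By Lemma 1(a), $g_c'$ also has at most $N$ sign changes.

Choose the $t_j$ at the sign changes of $q_1$. Suppose that one of the intervals contains points $y_1<y_2<y_3$ with
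$$
|g_c(y_2)|<\min\big(|g_c(y_1)|,|g_c(y_3)|\big). \tag{11}
$$
Add the point $t_0$, where $g_c=0$, and one point with $g_c\ne0$ from each other interval. The $N+2$ successive increments of $g_c$ along these $N+3$ points alternate strictly in sign. Then $g_c'$ has at least $N+1$ sign changes, a contradiction.

Hence (11) fails for every $c$. Given $y_1<y_3$ in one interval, with $q_1$ nonzero at both, choose $c$ so that $|g_c(y_1)|=|g_c(y_3)|$. The failure of (11) is then the log-concavity inequality. ∎

### D. End of the proof

Put $q(\lambda)=\lambda q_1(\lambda)$. By Lemma 1(c) with $n=N$, the function $M$ has no zero in $\mathbb C^+$.

Fix $c\in\mathbb R$. On each of the $N$ intervals of Lemma 3, the function $e^{-c\lambda}|q|$ is log-concave, hence unimodal. Since the signs alternate, $e^{-c\lambda}q$ is monotone before the first mode, between consecutive modes, and after the last. The nonzero measure
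$$
r_c=dq-cq\,d\lambda=e^{c\lambda}\,d(e^{-c\lambda}q)
$$
therefore has at most $N$ sign changes.

Integration by parts shows that $r_c$ is orthogonal to the polynomials of degree at most $N-2$, and that its Cauchy transform is $M'-cM$. By Lemma 1(c), $M'/M$ takes no real value on $\mathbb C^+$. By (10) and connectedness,
$$
M\ne0\quad\text{and}\quad\operatorname{Im}(M'/M)\ge0\qquad\text{on }\mathbb C^+. \tag{12}
$$

If some $s_i$ coincide, approximate them from above by distinct values. The corresponding functions $M$ converge locally uniformly, so (12) persists by Hurwitz's theorem.

By (10), (12) and the Nevanlinna representation,
$$
\frac{M'(z)}{M(z)}=\int\frac{U(dt)}{t-z}
$$
for a positive measure $U$ of mass $N$. Since $M$ is holomorphic and positive on $(-\infty,s_1)$, this interval carries no mass. Integrating from $M(0)=1$ gives
$$
M(z)=\exp\Big(-\int\log(1-z/t)\,U(dt)\Big). \tag{13}
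$$

If $U$ had bounded support, $(-z)^NM(z)$ would be holomorphic at infinity. In its asymptotic expansion at $-\infty$, the coefficient of $z^{-n}$ is $\mathbb E[H_n\det\mathbf A]$, where $H_n$ is the complete symmetric polynomial of degree $n$ in the eigenvalues. This coefficient is at least $s_1^N\,\mathbb EA_{11}^n\ge s_1^Na_1^n\,n!$, so the series diverges. This proves item 1.

For item 2, first take distinct $s_i$ and put $P(\lambda)=\prod_{j=1}^{N-1}(1-\lambda/t_j)$. Orthogonality of $q$ to $(P(\lambda)-P(z))/(\lambda-z)$ gives
$$
P(z)M(z)=\int\frac{P(\lambda)q_1(\lambda)}{1-z/\lambda}\,d\lambda .
$$
The function $Pq_1$ has constant sign, and setting $z=0$ shows that it is a probability density. Take $b_j=1/t_j$, and let $1/Y$ have this density. The general case follows by compactness of $[0,b]$ and of the set of probability measures on it. ∎

## Appendix B. Proof of Theorem 2

We compare $M$ with $M_0$, and then $M_0$ with $e^{-V}$. The second comparison is the main step.

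**Proposition 2.** *For every $z\in\mathbb C^+$, we have $\operatorname{Re}\big[M_0(z)e^{V(z)}\big]\ge\frac12$.*

### A. Notations

Fix $z\in\mathbb C^+$, and let $\Omega=\{\tau:\operatorname{Im}\tau<\operatorname{Im}z\}$. For $\tau\in\Omega$ and $x\in\mathbb C^+\cup\{0\}$, put
$$
\varphi(\tau)=\prod_i\frac1{s_i-z+\tau},\qquad \chi(x)=\prod_k(1+a_kx),
$$
$$
\mu(\tau)=\sum_i\frac1{s_i-z+\tau},\qquad \sigma(x)=\sum_k\frac{a_k}{1+a_kx},\qquad T_x=\sum_k\frac{a_kE_k}{1+a_kx}.
$$
The function (5) satisfies
$$
e^{-f}=\frac{\varphi(\tau)e^{\tau x}}{\chi(x)},\qquad \partial_\tau f=\mu(\tau)-x,\qquad \partial_xf=\sigma(x)-\tau .
$$

We also have
$$
M_0(z)=\mathbb E\,\varphi(T_0). \tag{14}
$$
For real negative $z$, this follows from $\det(\mathbf A-z)^{-1}=\pi^{-N}\int_{\mathbb C^N}e^{-\mathbf u^*(\mathbf A-z)\mathbf u}\,d\mathbf u$, because $\sum_ka_k|\mathbf u^*\mathbf z_k|^2$ has the law of $\|\mathbf u\|^2T_0$. Analytic continuation gives (14) on $\mathbb C^+$.

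Let $r_1(\tau)$ be the hyperbolic distance from $\tau_*$ in $\Omega$, and $r_2(x)$ the hyperbolic distance from $x_*$ in $\mathbb C^+$. Their sublevel sets are Euclidean discs. The map $\mu$ sends $\Omega$ into $\mathbb C^+$, and $\sigma$ sends $\mathbb C^+$ into the proper subset $\mathbb C^-$ of $\Omega$. The Schwarz–Pick lemma gives
$$
r_2(\mu(\tau))\le r_1(\tau),\qquad r_1(\sigma(x))<r_2(x)\quad(x\ne x_*). \tag{15}
$$

### B. A global branch of the critical level set

**Lemma 4.** *There is a holomorphic map $h:\Omega\to\mathbb C^+$ such that $f(\tau,h(\tau))=V(z)$ and $r_2(h(\tau))\le r_1(\tau)$.*

*Proof.* Put $\ell=\operatorname{Im}x_*/(\operatorname{Im}z-\operatorname{Im}\tau_*)$, $\mu'=\mu'(\tau_*)$ and $\sigma'=\sigma'(x_*)$. By the Schwarz–Pick lemma, $|\mu'|\le\ell$ and $|\sigma'|<1/\ell$.

The function $u^{-2}[f(\tau_*+u,x_*+ku)-V(z)]$ is holomorphic near $u=0$, where it equals $(\mu'-2k+\sigma'k^2)/2$. This polynomial has the simple root
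$$
k_0=\frac{\mu'}{1+\sqrt{1-\mu'\sigma'}},\qquad |k_0|<\ell .
$$
The implicit function theorem gives a solution $h$ near $\tau_*$, with $h(\tau_*)=x_*$ and $r_2(h(\tau))<r_1(\tau)$ for $\tau\ne\tau_*$.

Let $\{r_1<r\}$ be the largest disc to which $h$ extends with this strict inequality, and suppose that $r<\infty$. By (15), $\partial_xf\ne0$ on the compact set
$$
\{(\tau,x): r/2\le r_1(\tau)\le r,\ r_2(x)\le r_1(\tau)\}.
$$
Hence $h'=-\partial_\tau f/\partial_xf$ is bounded, and $h$ extends continuously to the closed disc. The implicit function theorem then extends it holomorphically to a neighborhood of that disc.

By maximality, there is a point $\tau_1$ such that $x_1=h(\tau_1)$ satisfies $r_2(x_1)=r_1(\tau_1)=r$. Consider the direction $v=\sigma(x_1)-\tau_1$. By (15), it points strictly into $\{r_1<r\}$, so $r_1$ has a negative derivative along $v$.

Differentiating $f(\tau,h(\tau))=V(z)$ gives
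$$
h'(\tau_1)\,v=x_1-\mu(\tau_1).
$$
Since $\mu(\tau_1)$ lies in the disc $\{r_2\le r\}$, the derivative of $r_2\circ h$ along $v$ is nonnegative. Thus $r_2\circ h>r_1$ at some interior points, a contradiction. Hence $r=\infty$. ∎

### C. Proof of Proposition 2

Fix $0<\varepsilon<\operatorname{Im}z$, and write $h=h(\tau)$. Integrating along a segment, define the holomorphic function
$$
I(\tau)=\int_0^{h}\frac{e^{\tau w}}{\chi(w)}\,dw,\qquad \tau\in\Omega .
$$

*Behavior at infinity.* Let $|\tau|\to\infty$ with $\operatorname{Im}\tau\le\varepsilon$. All estimates below are uniform in this region. The inequality $r_2(h)\le r_1(\tau)$ gives $|h-x_*|^2/\operatorname{Im}h=O(|\tau|^2)$. Hence $|h|$ and $1/\operatorname{Im}h$ are $O(|\tau|^2)$, and each $\log(1+a_kh)$ is $O(\log|\tau|)$.

The equation $f(\tau,h)=V(z)$ now shows that $\tau h=O(\log|\tau|)$, so $h\to0$. Using the equation again gives $\tau h=N\log|\tau|+O(1)$. Therefore
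$$
I(\tau)=\frac{e^{\tau h}-1}\tau+O\Big(\frac{|h|^2|e^{\tau h}|}{\operatorname{Re}(\tau h)}\Big)=\frac{e^{\tau h}}\tau\,(1+o(1)).
$$
Since $\varphi(\tau)e^{\tau h}=\chi(h)e^{-V(z)}$, we obtain
$$
\tau\varphi(\tau)I(\tau)\to e^{-V(z)}. \tag{16}
$$

*An identity on the line $\operatorname{Im}\tau=\varepsilon$.* For $x\in\mathbb C^+\cup\{0\}$, put $g(\tau,x)=\mathbb E(T_x-\tau)^{-1}$. Since $\operatorname{Im}T_x\le0$, we have $\operatorname{Im}g>0$. Moreover, $\mathbb Ee^{-iuT_x}=\chi(x)/\chi(x+iu)$ for $u\ge0$, so
$$
g(\tau,x)=i\int_0^\infty\mathbb Ee^{-iu(T_x-\tau)}\,du=\chi(x)e^{-\tau x}\int_x^{x+i\infty}\frac{e^{\tau w}}{\chi(w)}\,dw .
$$
Apply this at $x=0$ and at $x=h$. Cauchy's theorem in $w$ gives
$$
\varphi(\tau)g(\tau,0)=\varphi(\tau)I(\tau)+e^{-V(z)}g(\tau,h(\tau)). \tag{17}
$$

*Integration.* Integrate (17) from $i\varepsilon-R$ to $i\varepsilon+R$, and let $R\to\infty$.

On the left, Fubini's theorem applies, because $\varphi$ and $(T_0-\tau)^{-1}$ have $L^2$ norms on the line that do not depend on $T_0$. Closing the contour downward picks up the pole at $T_0$. By (14), the limit is $2\pi iM_0(z)$.

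For the first term on the right, move the segment to the lower semicircle. By (16), the limit is $i\pi e^{-V(z)}$. Hence
$$
2\pi i\,M_0(z)e^{V(z)}=i\pi+\lim_{R\to\infty}\int_{i\varepsilon-R}^{i\varepsilon+R}g(\tau,h(\tau))\,d\tau .
$$
Taking imaginary parts proves the proposition. ∎

### D. End of the proof of Theorem 2

*Comparison of $M$ and $M_0$.* By Proposition 2, $M_0$ has no zero in $\mathbb C^+$. We claim that
$$
\operatorname{Im}\frac{M(z)}{zM_0(z)}\le0\qquad(z\in\mathbb C^+). \tag{18}
$$
For $N=1$, the ratio equals $1+1/(zM_0)$, and $zM_0=M-1\in\mathbb C^+$.

For $N\ge2$, we may assume by continuity that the $s_i$ are distinct. Let $c$ be real. Since $\int q_0=0$, the function $M-czM_0$ is the Cauchy transform of $\lambda(q_1-cq_0)$. This density has at most $N-1$ sign changes by Lemma 1(a). It is orthogonal to the polynomials of degree at most $N-3$, and it is nonzero by (10). By Lemma 1(c), the ratio in (18) takes no real value. It behaves like $C_1/z$ as $z\to i\infty$, which proves (18).

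*Proof of (6).* Write
$$
\frac M{\bar M}=e^{-V(0)}\cdot z\cdot\frac M{zM_0}\cdot M_0e^{V}.
$$
The last two factors have continuous arguments $\vartheta_1\in[-\pi,0]$ and $\vartheta_2\in(-\pi/2,\pi/2)$. By (13),
$$
-\int\arg(1-z/u)\,(U-\bar U)(du)=\arg z+\vartheta_1(z)+\vartheta_2(z).
$$
No multiple of $2\pi$ appears, because both sides are continuous and tend to $0$ as $z\to i\infty$.

Let $z\to t>0$, where $t$ is an atom of neither measure. The left side tends to $\pi(U(t)-\bar U(t))$, and $\arg z\to0$. This proves (6) at such points, and right-continuity gives it everywhere.

*Proof of (7) and (9).* Let $(\gamma_u)$ be a standard Gamma process. A GGC with Thorin measure $W$ has the law of
$$
\int_0^{W(\infty)}\frac{d\gamma_u}{W^{-1}(u)}, \tag{19}
$$
where $W^{-1}$ is the generalized inverse [18]. Increasing the function $W$ increases (19) pathwise. By (6) and the location of the supports,
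$$
U(t)\le\bar U(t)+\tfrac12 1_{t\ge1/b},\qquad \bar U(t)\le U(t)+\tfrac32 1_{t\ge1/\bar b}.
$$
This gives (7). Taking Laplace transforms gives (9).

*Proof of (8).* Let $X$ be $\beta$ or $\bar\beta$. The process $(\gamma_u/\gamma_N)_{u\le N}$ is independent of $\gamma_N$. By (19), $X$ is therefore $\gamma_N$ times an independent positive variable. A change of variable in the Gamma density gives
$$
\mathbb P(X\le cy)\ge c^N\,\mathbb P(X\le y),\qquad 0\le c\le1. \tag{20}
$$
Hence, for $\eta>0$,
$$
\mathbb P(X+\eta y\,\Gamma_\alpha\le y)\ge\mathbb P(X\le y)\;\mathbb E(1-\eta\Gamma_\alpha)_+^N .
$$
In the last expectation, substitute $v=(1-e^{-\eta u})/\eta$, which satisfies $ue^{-\eta u/2}\le v\le u$. For $\alpha\in\{\frac12,\frac32\}$,
$$
\mathbb E(1-\eta\Gamma_\alpha)_+^N=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-(N+1)\eta u}\,v^{\alpha-1}e^{-v}\,du\ \ge\ \big(1+(N+2)\eta\big)^{-\alpha}.
$$
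Combining this with the two inequalities of (7) proves (8). ∎

## Appendix C. Proof of Theorem 3

For $s>0$, put
$$
\psi_s(u)=\int_0^s\frac{dv}{1+vu}=\frac{\log(1+su)}u,\qquad \psi_s(0)=s .
$$
Then $(-1)^m\psi_s^{(m)}\ge0$ on $[0,\infty)$, and
$$
\mathbb Ee^{-s\beta}=e^{-\int\psi_s\,d\nu},\qquad \mathbb Ee^{-s\beta^{(m)}}=e^{-\int\psi_s\,d\nu_m}.
$$

Let $p$ be the polynomial of degree at most $m-1$ that interpolates $\psi_s$ doubly at each positive node of $\nu_m$, and simply at $0$ when $m$ is odd. The Hermite remainder formula gives $(-1)^m(\psi_s-p)\ge0$ on $[0,\infty)$.

Let $\nu'$ be any compactly supported positive measure on $[0,\infty)$ whose moments up to degree $m-1$ agree with those of $\nu$. Since $\int p\,d\nu'=\int p\,d\nu_m=\int\psi_s\,d\nu_m$, we get
$$
(-1)^m\Big(\int\psi_s\,d\nu'-\int\psi_s\,d\nu_m\Big)\ge0. \tag{21}
$$

*Item 1.* Apply (21) with $\nu'=\nu$ and with $\nu'=\nu_{m+2}$, and use (2). The measures $\nu_m$ are supported in $[0,b]$, and their moments converge to those of $\nu$. They therefore converge weakly to $\nu$. Dominated convergence in (2) gives $B_m\to\mathrm{BER}(\beta)$.

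*Item 2.* For the exact cumulants, the Cauchy–Schwarz inequality gives
$$
\xi+1=\frac{2\int d\nu\int u^2\,d\nu}{\big(\int u\,d\nu\big)^2}>2,
$$
because $\nu$ is not a point mass. The same argument applies to the asymptotic cumulants. Indeed, expanding (4) at infinity shows that $\bar U/N$ has variance at least $N\sum_ka_k^2>0$.

Let $Z$ have the Beta$(1/\xi,\,1-1/\xi)$ law. From (3),
$$
(\log M_G)'(z)=\alpha\theta(1-\theta\xi z)^{-1/\xi}=\alpha\theta\,\mathbb E(1-z\theta\xi Z)^{-1}.
$$
Thus $M_G(-s)=e^{-\int\psi_s\,d\nu'}$, where $\nu'$ is $\alpha\theta$ times the law of $\theta\xi Z$. For the exact cumulants, (21) with $m=2$ and $m=3$ gives $B_3\le\mathrm{BER}(G)\le B_2$.

*Item 3.* By (20), $\mathbb P(\beta\le y)\ge y^N\,\mathbb P(\beta\le1)$ for $y\le1$, and $\mathbb P(\beta\le1)>0$. On the other hand, Markov's inequality and (3) give
$$
\mathbb P(G\le y)\le e\,M_G(-1/y)=O\big(\exp(-c\,y^{-(1-1/\xi)})\big)
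$$
for some $c>0$. Since $\xi>1$, the claim follows. ∎
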